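# Batch Active Learning Without Joint Selection: A Complete-Class Theorem

Claude

*Autonomous unpublished manuscript*

## Abstract

Deep networks are costly to retrain, so active learning requests labels in large batches. Since the core-set method of Sener and Savarese, it has been widely held that a batch must be chosen jointly, because points scored one at a time are redundant. Yet independent sampling is often just as accurate in experiments.

We determine, up to a small gap, how large the pool must be before joint selection can help. Suppose the class probabilities are Lipschitz on a Gaussian latent space of any dimension, and a learner chooses $b$ of $n$ pool points by an arbitrary joint rule. If $\log(n/b)=o(\sqrt{\log b/\log\log b})$, then some learner that accepts each point independently, at the same rate, attains the same risk up to $o(1)$ with $(1+o(1))b$ labels. It does so for all Lipschitz targets simultaneously. The conclusion can fail when $\log(n/b)=O(\sqrt{\log b})$, even if the independent learner gets any constant multiple of the budget. For priors with no preferred direction, including random CNNs, we also show that label-free selection from a subexponential pool is asymptotically no better than random sampling.

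## 1 Introduction

Labels are the main expense in many applications of deep learning. Active learning tries to reduce this expense by choosing which points to label. Retraining after every label is impractical, so thousands of points are chosen at once.

There are two ways to form such a batch. A *pointwise* method scores each point and decides on it separately. A *joint* method optimizes over subsets of the pool. Sener and Savarese (2018) found that pointwise uncertainty heuristics can lose to random sampling for CNNs. They attributed this to correlation within the batch and proposed to solve a $k$-center problem instead. BatchBALD (Kirsch et al., 2019), BADGE (Ash et al., 2020) and many other methods follow the same reasoning. However, Kirsch et al. (2023) matched several of them by sampling from pointwise scores, and asked when the joint methods are worth their cost. Experiments can compare only particular methods, which leaves the basic question open: *can the best jointly chosen batch teach us more than the best independently sampled one?*

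There are reasons to expect that it can. A joint rule chooses among exponentially many subsets, and a high-dimensional model has many directions in which labels may be redundant. We show nevertheless that for Lipschitz targets it essentially cannot, unless the pool exceeds the budget by a factor of about $e^{\sqrt{\log b}}$. In the language of decision theory, pointwise learners form an asymptotically complete class. The required budget does not depend on the dimension or on the number of model parameters. We also construct an example showing that this pool size is nearly the right threshold.

## 2 Related Work

Our main result differs from the work below in three ways: $i)$ it compares against every batch rule and every training method, $ii)$ it is uniform in the dimension, and $iii)$ it holds for each target rather than only in the worst case. We know of no earlier result with these properties.

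**Batch Active Learning** Sener and Savarese (2018) bound the core-set loss by a covering radius. Equilbey (2026) examines the assumptions of that bound and the scales at which it is informative. Axiotis et al. (2024) give clustering-based guarantees for estimating the loss of a fixed model, and Gentile et al. (2022) prove rates for a greedy batch algorithm. These results analyze particular rules and do not say whether joint selection is needed.

**Score-Based Selection and Optimal Design** In a fixed parametric model, a large design can be replaced by a sampling distribution (Kiefer and Wolfowitz, 1960; Wynn, 1982). That theory requires many more labels than parameters. In high dimension, Sorscher et al. (2022) and Kolossov et al. (2024) analyze linear models under selection rules that are pointwise by assumption. Cui et al. (2020) study arbitrary subsets for the perceptron by the replica method. For halfspaces, limits on what a Gaussian pool can offer appear in Balcan et al. (2012) and Diakonikolas et al. (2024).

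**Mean-Field Approximation** We use three ideas from other areas. First, a function of many variables has a mean-field description when its gradients have low complexity (Chatterjee and Dembo, 2016; Eldan, 2018; Austin, 2019). Second, a dense subset of a random set can be modeled by a bounded density. This is the dense model theorem of Green and Tao (2008), which we use in the boosting form of Trevisan et al. (2009). Third, a few extra random observations stabilize a posterior (Montanari, 2008; Raghavendra and Tan, 2012). Our main new ingredient is a dimension-free complexity bound, valid for every prior, on the marginal information of a label.

## 3 Problem Definition

Inputs lie in a Euclidean space. Their distribution $\mu$ is the law of $G(z)$, where $z\sim\gamma=N(0,I_d)$ and $G$ is any measurable map, such as a deep generator. Labels lie in $[C]$, with $C\ge2$. They are drawn from a regression function $\eta$ with values in the probability simplex $\Delta$. Let $\mathcal H_\lambda$ be the set of $\eta$ for which every $\eta_c\circ G$ is $\lambda$-Lipschitz. This is the smoothness assumption of Sener and Savarese, imposed in the latent space.

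The loss $\ell(\hat y,y)\in[0,1]$ is continuous in a prediction $\hat y$ from a compact metric space. Examples are the 0–1 loss and the rescaled $\ell_2$ loss on class probabilities. Learners know $\mu$ and may be randomized. Each starts with $m\ge0$ i.i.d. labeled examples. We write $R(\mathsf A,\eta)$ for the expected test loss of a learner $\mathsf A$.

A **batch learner** sees the initial examples and a fresh pool of $n$ i.i.d. unlabeled points. It chooses any $b$ of them, receives their labels, and outputs a predictor. This is problem (1) of Sener and Savarese. It includes $k$-center in a learned feature space, followed by supervised or semi-supervised training. Put
$$K=n/b,\qquad \kappa=\log(eK).$$

A **pointwise learner** with selectivity $K$ sees the initial examples and chooses an acceptance function $a$ with $0\le a\le1$ and $\int a\,d\mu=1/K$. It then reads i.i.d. unlabeled points and labels each point $x$ independently with probability $a(x)$, until it has $N$ labels. Equivalently, it receives $N$ i.i.d. labeled points from a distribution $\nu\le K\mu$ of its choice. It reads $NK$ points on average.

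For a prior on $\eta$ and a finite list of inputs $S$, let $Y_S$ be their labels and let $r(S)$ be the Bayes risk after observing them:
$$r(S)=\mathbb E\,\phi\big(\mathbb E[\eta(X)\mid Y_S,X]\big),\qquad \phi(p)=\min_{\hat y}\sum_c p_c\,\ell(\hat y,c),$$
where $X\sim\mu$ is a fresh point. The function $\phi$ is concave and 1-Lipschitz in total variation. Adding points to $S$ cannot increase $r(S)$.

*Side information* means a random variable $W$ such that, given $\eta$, the labels $Y_S$ are independent of $W$. When $S$ is random, $r(S)$ and the entropy $H(Y_S\mid W)$ denote these deterministic functions of a list, evaluated at $S$. We write $\nu^N$ for a list of $N$ i.i.d. draws from $\nu$, $S+T$ for concatenation, and $\nu(g)=\int g\,d\nu$. Logarithms are natural.

## 4 Method

### 4.1 Batch Selection as Independent Sampling

**Theorem 1.** *For every $\varepsilon\in(0,1)$, $\lambda$, $C$ and $\ell$ there is a constant $B$ with the following property. Suppose that*
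$$\log b\ \ge\ B\,\kappa^2\log(e\kappa).$$
*Then for all $d$, $G$, $m$ and every batch learner $\mathsf A$, there is a pointwise learner $\mathsf P$ with selectivity $n/b$ and $\lceil(1+\varepsilon)b\rceil$ labels such that*
$$R(\mathsf P,\eta)\le R(\mathsf A,\eta)+\varepsilon\qquad\text{for every }\eta\in\mathcal H_\lambda .$$

The learner $\mathsf A$ may be tailored to any family of targets, such as one CNN architecture, and may search over all subsets of the pool. The dimension may be far larger than $b$. When a fixed fraction of the pool is labeled, the hypothesis only asks that $b$ exceed a constant.

Theorem 1 follows from a statement that also allows discontinuous targets. We work in the latent space through Section 4.4, so $\mu=\gamma$; Appendix E justifies this reduction. For $0<\sigma\le1/2$, define
$$f^\sigma(x)=\mathbb E_{\xi\sim\gamma}\,f\big(\sqrt{1-\sigma^2}\,x+\sigma\xi\big),\qquad \omega(\eta,\sigma)=\sup_{\nu\le K\gamma}\int\|\eta-\eta^\sigma\|_1\,d\nu ,$$
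where the supremum is over probability measures.

**Theorem 2.** *For every $\varepsilon\in(0,1)$, $C$ and $\ell$ there are $\delta,B>0$ with the following property. Let $\mathcal H$ be totally bounded in $L^1(\gamma)$, with $\omega(\eta,\sigma)\le\delta$ for all $\eta\in\mathcal H$. If*
$$\log b\ \ge\ B\,\kappa\,\sigma^{-2}\log(1/\sigma),\tag{1}$$
*then the conclusion of Theorem 1 holds with $\mathcal H$ in place of $\mathcal H_\lambda$.*

**Lemma 1.** *If each $\eta_c$ is $\lambda$-Lipschitz, then $\omega(\eta,\sigma)\le2C\lambda\sigma\sqrt\kappa$.*

For bounded $K$, Theorem 2 covers every class on which $\int\|\eta-\eta^\sigma\|_1d\gamma\to0$ uniformly as $\sigma\to0$. Such a class is totally bounded, since the coordinates of $\eta^\sigma$ are $(1/\sigma)$-Lipschitz. Noiseless labels determined by boundedly many halfspaces are an example.

The proof of Theorem 2 reduces to a finitely supported prior and then takes the three steps below. All proofs are in the appendix.

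### 4.2 From Risk to Entropy

The Bayes risk can change abruptly as points are added, whereas one label changes an entropy by at most $\log C$. We first show that a few extra random labels let us pass from the risk to entropies.

**Lemma 2.** *For each $\beta\in(0,1)$ there is $B_1=B_1(\beta,C,\ell)\ge1$ such that the following holds for every prior and every $b\ge B_1$. There are finitely many side informations $W_i$ and numbers $w_i$, with $\sum_{i\ge1}|w_i|\le B_1/b$, for which*
$$\Psi(S)=w_0+\sum_{i\ge1}w_i\,H(Y_S\mid W_i)$$
*satisfies, for every list $S$,*
$$\mathbb E\,r\big(S+\gamma^{\lfloor\beta b\rfloor}\big)-\beta\ \le\ \Psi(S)\ \le\ r(S)+\beta .$$

### 4.3 Marginal Gains Have Low Complexity

Adding $x$ to $S$ increases $H(Y_S\mid W)$ by the *gain* $H(Y_x\mid Y_S,W)$. Polynomial approximation and smoothing turn the gain into a combination of functions $\mathbb E\prod_i f_i^\sigma(x)$, where the $f_i$ are coordinates of posterior samples. The list $S$ affects how these samples are coupled, but each sample has the prior as its marginal law. The next lemma shows that fixing the marginals confines all such functions to nearly the same small subspace.

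**Lemma 3.** *Let $P_1,\dots,P_q$ be finitely supported laws on measurable functions $\mathbb R^d\to[-1,1]$, and let $k\ge1$ be an integer. There is a subspace $V\subset L^2(\gamma)$ with*
$$\dim V\le \exp\big(B_q\,k\,\sigma^{-2}\log(1/\sigma)\big)$$
*such that, for every coupling $(f_1,\dots,f_q)$ of these laws, the function $\mathbb E\prod_i f_i^\sigma$ is within $2e^{-k}$ of $V$. The constant $B_q$ depends only on $q$.*

No such statement holds for all smooth functions at once: the functions $\sin x_1,\dots,\sin x_d$ are orthogonal.

### 4.4 Constructing the Acceptance Function

Lemma 3 yields a small net $\mathcal N$ for the smoothed gains. Given a pool $X_1,\dots,X_n$ and a selected subset $S$, we fit an acceptance function that no member of $\mathcal N$ can distinguish from $S$.

> **Algorithm 1: Fit-Acceptance**
>
> **Input:** the pool, the subset $S$, a finite set $\mathcal N$ of $[0,1]$-valued functions containing $1$, and a step size $\theta$.
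>
> 1. Set $a=0$.
> 2. While some $g\in\pm\mathcal N$ has $\frac1n\sum_i(\mathbf 1_{i\in S}-a(X_i))\,g(X_i)>\theta$, replace $a$ by $a+\theta g$, clipped to $[0,1]$.
> 3. Scale $a$ down, or mix it with the constant $1$, to obtain $\tilde a$ with $\gamma(\tilde a)=1/K$.
>
> **Return** $\nu=K\tilde a\,\gamma$.

We then replace the points of $S$ by independent draws from $\nu$, one at a time.

**Lemma 4.** *For each $\beta\in(0,1)$ there are $\delta,B>0$, depending only on $\beta$ and $C$, with the following property. Assume (1), and let the prior be supported on finitely many $\eta$ with $\omega(\eta,\sigma)\le\delta$. Let $S$ consist of $b$ pool points chosen by any rule independent of $\eta$. Then there is a random $\nu\le K\gamma$, taking finitely many values, such that every side information $W$ satisfies*
$$\big|\mathbb E\,H(Y_S\mid W)-\mathbb E\,H(Y_{\nu^b}\mid W)\big|\le\beta b .$$

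Taking $W$ constant and $W=\eta$ shows that independent sampling also matches the BatchBALD objective $I(\eta;Y_S)$ up to $2\beta b$.

### 4.5 The Optimal Score

Once the problem is reduced to choosing $\nu$, the usual first-order condition of design theory (Wynn, 1982) identifies the right score.

**Proposition 1.** *For any prior, $\mathbb E\,r(\nu^N)$ has a minimizer among $\nu\le K\mu$. Its acceptance function is, almost everywhere, $1$ above and $0$ below some threshold on*
$$s_\nu(x)=\mathbb E\big[r(\nu^{N-1})-r(\nu^{N-1}+x)\big].$$

Thus, under the hypotheses of Theorem 1, accepting the highest-scoring points is asymptotically Bayes optimal, with suitable randomization at ties. The score must measure the value of a label *after* a typical remainder of the batch has been observed. The standard uncertainty heuristics measure it before.

## 5 Random Sampling and Larger Pools

**When the Best Score Is Constant:** Before any labels are seen, a prior may have no preferred direction. In that case uniform sampling suffices, and the pool may be much larger than in Theorem 1.

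**Theorem 3.** *Let $m=0$, and suppose that for some $d_*>0$ the prior satisfies*
$$\mathbb E_\eta\,\mathrm{TV}\big(\eta(G(z)),\eta(G(z'))\big)\le\|z-z'\|_2/\sqrt{d_*}\qquad\text{for all }z,z'.$$
*Assume $\theta=\sqrt{2\kappa/d_*}\le1$. Then every batch learner $\mathsf A$ and every integer $t\ge1$ satisfy*
$$\mathbb E\,r(\mu^{b+t})\ \le\ \mathbb E_\eta R(\mathsf A,\eta)+\sqrt{\frac{b\,\theta\log(eC/\theta)}{2t}} .$$

If $\kappa=o(d_*)$, the last term tends to zero for a suitable $t=o(b)$.

For example, take Gaussian inputs and a random ReLU CNN with a softmax output. Let it have $L$ layers that are fully connected or size-preserving convolutions, with independent centered weights of variance at most $v/\text{fan-in}$. Let it also have $L'$ max-pooling layers with disjoint windows of size $w$. For two fixed inputs, consider the expected squared difference of activations, averaged over a layer. It starts at $\|z-z'\|_2^2/d$. A linear layer multiplies it by at most $v$, a ReLU by at most $1$, and a pooling layer by at most $w$. Softmax is 1-Lipschitz from $\ell_2$ to total variation. Hence $d_*=d/(Cv^Lw^{L'})$ is admissible at every width.

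**Optimality of the Pool Size:** The restriction on the pool in Theorem 1 is necessary, up to a factor of order $\sqrt{\log\log b}$ in $\log(n/b)$.

**Theorem 4.** *Consider binary labels, the 0–1 loss, $\mu=\gamma$ and $m=0$. For every $\Lambda\ge1$ there is $\varepsilon_0>0$ such that the following holds for all large $b$. There are a dimension $d$, a pool size $n$ with $\log(n/b)\le6\sqrt{\log b}$, a prior on $\mathcal H_1$ and a batch learner $\mathsf A$ such that*
$$\mathbb E_\eta R(\mathsf P,\eta)\ge\mathbb E_\eta R(\mathsf A,\eta)+\varepsilon_0$$
*for every pointwise learner $\mathsf P$ with selectivity $n/b$ and at most $\Lambda b$ labels.*

The successful batch in this example consists of matched pairs of points that share a rare feature.

## 6 Conclusion

For Lipschitz targets and moderate pool sizes, interactions between individual points of a batch have no first-order statistical value. Only the distribution from which the batch is drawn matters.

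The result has limits. It concerns one acquisition round and additive error, and its constants are large. The learner $\mathsf P$ is not claimed to be efficient, and it need not use the training procedure of $\mathsf A$. Joint selection may therefore still benefit a fixed, suboptimal training procedure, or serve as a convenient way to find a good sampling distribution. Estimating the score of Proposition 1 efficiently is the natural next problem.

# Appendix

We use three facts throughout.

**(F1)** For probability measures $P,Q$ and bounded $u$, we have $Q(u)\le\mathrm{KL}(Q\|P)+\log P(e^u)$. This is the Donsker–Varadhan inequality.

**(F2)** Take $J$ functions with values in $[0,1]$ and a sample of size $s$, drawn i.i.d. or uniformly without replacement. The expected largest absolute deviation of a sample mean from its expectation is at most $\sqrt{\log(2J)/(2s)}$. This follows from the moment bounds of Hoeffding (1963).

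**(F3)** List the $b$ selected points in uniformly random order. Their joint law has density at most $\binom nb\le e^{\kappa b}$ with respect to $\gamma^{\otimes b}$, and each marginal is at most $K\gamma$. Indeed, each of the $n!/(n-b)!$ ordered index tuples is listed with probability at most $1/b!$ given the pool. For the marginals, a set $E$ contains at most $n\gamma(E)$ selected points in expectation.

## A Proof for Lemma 1

We use the Maurey–Pisier rotation argument (Pisier, 1986). Let $f$ be $\lambda$-Lipschitz; by approximation we may take it smooth. Put $z_t=z\cos t+\xi\sin t$ for independent $z,\xi\sim\gamma$, and let $T=\arcsin\sigma\le\pi\sigma/3$. Then
$$f(z_T)-f(z)=\int_0^T\langle\nabla f(z_t),\dot z_t\rangle\,dt,$$
and $z_t,\dot z_t$ are independent standard Gaussians. Jensen's inequality, over $t$ and over $\xi$, gives $\gamma(e^{u|f^\sigma-f|})\le2e^{u^2T^2\lambda^2/2}$ for $u>0$. For $\nu\le K\gamma$ it follows that
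$$u\,\nu(|f^\sigma-f|)\le\log(2K)+u^2T^2\lambda^2/2 .$$
Optimizing over $u$ gives $\nu(|f^\sigma-f|)\le T\lambda\sqrt{2\kappa}\le2\lambda\sigma\sqrt\kappa$. Sum over the classes. ∎

## B Proof for Lemma 2

**Approximating $\phi$.** Let $h$ be the binary entropy. We claim that the functions $p\mapsto h(\langle u,p\rangle)$, for $u\in[0,1]^C$, span a dense subspace of the continuous functions on $\Delta$.

Suppose a signed measure annihilates them all. Take $u=\frac13\mathbf 1+sv$ and expand in small $s$. No Taylor coefficient of $h$ at $1/3$ vanishes, because $h(1/3)>0$, $h'(1/3)=\log 2$, and
$$h^{(j)}(1/3)=-(j-2)!\,\big[(-1)^j3^{j-1}+(3/2)^{j-1}\big]\qquad(j\ge2).$$
So the measure annihilates every $\langle v,p\rangle^j$. It therefore annihilates all polynomials and is zero. The claim follows by Hahn–Banach.

Choose a finite sum $\sum_l c_l\,h(\langle u_l,\cdot\rangle)$ within $\beta/2$ of $\phi$. Put $c=1+\sum_l|c_l|$, $J=\lceil2c/\beta\rceil$ and $t=\lfloor\beta b/J\rfloor$. If $b\ge J/\beta$, then $t\ge\beta b/(2J)$.

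**Block entropies.** Let $(X_i,Y_i)$ be fresh labeled examples with $X_i\sim\gamma$, and let $D_j$ be the first $j$ of them. Let $M_j$ be the conditional law of $Y_{j+1}$ given $(Y_S,D_j,X_{j+1})$. Then $\mathbb E\phi(M_j)=\mathbb E\,r(S+\gamma^j)$.

Using fresh randomness, draw bits $V_i^l$ that equal $1$ with probability $(u_l)_{Y_i}$. The numbers
$$e_l(j)=H(V^l_{j+1}\mid Y_S,D_j,X_{j+1})=\mathbb E\,h(\langle u_l,M_j\rangle)$$
lie in $[0,\log2]$ and are nonincreasing in $j$.

Put $U_j=(D_j,X_{j+1},\dots,X_{j+t})$ and $\mathbf V_j^l=(V^l_{j+1},\dots,V^l_{j+t})$. Expand $H(\mathbf V^l_j\mid Y_S,U_j)$ by the chain rule. Dropping the earlier bits of the block can only increase a term. Revealing their underlying labels can only decrease it. Hence
$$e_l(j+t)\le\tfrac1t\,H(\mathbf V_j^l\mid Y_S,U_j)\le e_l(j).\tag{2}$$

Define
$$\Psi(S)=\frac1{Jt}\sum_{j\in\{0,t,\dots,(J-1)t\}}\ \sum_lc_l\,H(\mathbf V_j^l\mid Y_S,U_j).$$
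The gaps in (2) telescope. So $\Psi(S)$ is within $\beta/2+c\log2/J\le\beta$ of the average of $\mathbb E\,r(S+\gamma^j)$ over these $j$. That average lies between $\mathbb E\,r(S+\gamma^{\lfloor\beta b\rfloor})$ and $r(S)$.

Finally,
$$H(\mathbf V\mid Y_S,U)=H(\mathbf V\mid U)+H(Y_S\mid U,\mathbf V)-H(Y_S\mid U).$$
Thus $\Psi$ has the required form, with $\sum_{i\ge1}|w_i|\le2c/t\le4cJ/(\beta b)$. Take $B_1=4cJ/\beta$. ∎

## C Proof for Lemma 3

We write $|\cdot|$ for the Euclidean norm of a tensor and $\mathrm{He}_j$ for the Hermite tensor of order $j$. Put $\rho=\sqrt{1-\sigma^2}$. Differentiating the Gaussian density gives
$$\nabla^jf^\sigma(x)=(\rho/\sigma)^j\,\mathbb E\big[f(\rho x+\sigma\xi)\,\mathrm{He}_j(\xi)\big].$$
For $|f|\le1$, Bessel's inequality then gives $|\nabla^jf^\sigma(x)|\le\sqrt{j!}\,\sigma^{-j}$.

Let $F=\mathbb E\prod_if_i^\sigma$. By the Leibniz rule,
$$\nabla^pF=\sum_{\pi:[p]\to[q]}\mathbb E\bigotimes_{i=1}^q\nabla^{p_i}f_i^\sigma,\tag{3}$$
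where $p_i=|\pi^{-1}(i)|$ and the $i$th factor occupies the slots $\pi^{-1}(i)$. Since $\prod_i p_i!\le p!$, we get $|\nabla^pF|\le\sqrt{p!}\,(q/\sigma)^p$.

The Hermite expansion of $F$ is $\sum_p\langle t_p,\mathrm{He}_p\rangle/p!$, where $t_p=\gamma(\nabla^pF)$. Every tensor $t$ of order $p$ satisfies
$$\big\|\langle t,\mathrm{He}_p\rangle/p!\big\|_{L^2(\gamma)}\le|t|/\sqrt{p!},\tag{4}$$
with equality if $t$ is symmetric.

**High degrees.** Parseval's identity for $\nabla^kF$ gives
$$\sum_p\binom pk\frac{|t_p|^2}{p!}=\frac{\gamma(|\nabla^kF|^2)}{k!}\le(q/\sigma)^{2k}.$$
Take $D=\lceil e^2q^2k/\sigma^2\rceil$. For $p>D$ we have $\binom pk\ge(D/k)^k$. So the part of $F$ of degree greater than $D$ has norm at most $e^{-k}$.

**Low degrees.** Let $X\sim\gamma$ be independent of the $f_i$, and put
$$U_{i,j}=\sigma^j\,\nabla^jf_i^\sigma(X)/\sqrt{j!}.$$
Then $|U_{i,j}|\le1$, and the law of $U_{i,j}$ does not depend on the coupling. Its second-moment operator has trace at most $1$. For $\tau\in(0,1)$, let $\Pi_{i,j}$ project onto the eigenvectors of this operator with eigenvalue above $\tau$. Its rank is at most $1/\tau$.

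We claim that, under every coupling,
$$\Big|\mathbb E\bigotimes_iU_{i,p_i}-\mathbb E\bigotimes_i\Pi_{i,p_i}U_{i,p_i}\Big|\le q\sqrt\tau.\tag{5}$$
Replace one factor at a time. Up to the order of the slots, each difference is $\mathbb E[U^\perp\otimes Z]$, where $U^\perp=(I-\Pi_{i,p_i})U_{i,p_i}$ and $|Z|\le1$. View a unit tensor as a matrix $T$ with rows indexed by the slots of $U^\perp$. Then
$$\mathbb E\langle T,U^\perp\otimes Z\rangle\le\mathbb E|T^\top U^\perp|\le\sqrt{\operatorname{tr}\big(T^\top\,\mathbb E[U^\perp U^{\perp\top}]\,T\big)}\le\sqrt\tau .$$
This proves (5), whatever the dependence between $U^\perp$ and $Z$.

Let $E_p$ be the sum, over $\pi$, of the tensor products of the ranges of the $\Pi_{i,p_i}$. It does not depend on the coupling, and $\dim E_p\le q^p\tau^{-q}$. By (3) and (5), $t_p/\sqrt{p!}$ is within $(q/\sigma)^pq\sqrt\tau$ of $E_p$.

Define $\tau$ by $(D+1)(q/\sigma)^Dq\sqrt\tau=e^{-k}$. Let $V$ be spanned by the functions $\langle t,\mathrm{He}_p\rangle$ with $t\in E_p$ and $p\le D$. By (4) and the high-degree bound, $F$ is within $2e^{-k}$ of $V$. Moreover,
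$$\dim V\le(D+1)\,q^D\tau^{-q}=\exp\big(O_q(D\log(1/\sigma))\big).\qquad∎$$

## D Proof for Lemma 4

Put $\alpha=\beta/(11\log C)$ and $k=\lceil3\kappa/\alpha\rceil$.

**Step 1: a net for the gains.** Write $\mathrm{Ent}$ for Shannon entropy on $\Delta$. Choose a polynomial $Q:\Delta\to[0,1]$ within $\alpha$ of $\mathrm{Ent}/\log C$. Let $L_Q\ge1$ be an $\ell_1$-Lipschitz constant for it, and set $\delta=\alpha/L_Q$. For a list $T$ and side information $W$, define
$$g(x)=\frac{H(Y_x\mid Y_T,W)}{\log C},\qquad \tilde g(x)=\mathbb E\,Q\big(\mathbb E[\eta^\sigma(x)\mid Y_T,W]\big).$$
Since $H(Y_x\mid Y_T,W)=\mathbb E\,\mathrm{Ent}(\mathbb E[\eta(x)\mid Y_T,W])$, Jensen's inequality gives
$$|g(x)-\tilde g(x)|\le\alpha+L_Q\,\mathbb E\|\eta(x)-\eta^\sigma(x)\|_1.\tag{6}$$
The right side does not depend on $T$ or $W$. Its integral under any $\nu\le K\gamma$ is at most $2\alpha$.

Draw $\eta^{(1)},\eta^{(2)},\dots$ independently from the posterior given $(Y_T,W)$. A monomial $p_{c_1}\cdots p_{c_q}$ of $Q$ contributes $\mathbb E\prod_i(\eta^{(i)}_{c_i})^\sigma$ to $\tilde g$. The marginal law of each $\eta^{(i)}$ is the prior.

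Apply Lemma 3 to each monomial, with $k+O_Q(1)$ in place of $k$, and add the resulting subspaces and the constants. This gives one subspace $V$ within $e^{-k}/4$ of every $\tilde g$. An $e^{-k}$-separated set of functions $\tilde g$ projects to an $e^{-k}/2$-separated subset of the unit ball of $V$. It therefore has at most $(1+4e^k)^{\dim V}$ elements.

Let $\mathcal N$ be a maximal such set together with the constant $1$, and put $M=\log(2|\mathcal N|+1)$. Then $\log M=O_{\beta,C}(\kappa\sigma^{-2}\log(1/\sigma))$. For $B$ large enough, (1) implies
$$K^4M\le\alpha^4b.\tag{7}$$

**Step 2: fitting $\nu$.** Run Algorithm 1 with $\theta=\alpha/K$. The quantity $\frac1n\sum_i(\mathbf 1_{i\in S}-a(X_i))^2$ starts at most $1$. Each update reduces it by at least $2\theta^2-\theta^2$, since clipping cannot increase it. So there are at most $\theta^{-2}$ updates. The final $a$ thus belongs to a family $\mathcal F$, fixed before the pool is drawn, with $\log|\mathcal F|\le M/\theta^2\le b$.

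Let $Z$ be the largest absolute difference between the pool mean and the $\gamma$-mean of $ag$, over $a\in\mathcal F$ and $g\in\mathcal N$. By (F2) and (7), $\mathbb EZ\le\sqrt{M/b}/\theta\le\theta$.

Write $\bar g_S$ for the mean of $g$ on $S$. The stopping rule gives $|\bar g_S/K-\gamma(ag)|\le\theta+Z$ for all $g\in\mathcal N$. Taking $g=1$ shows that $\gamma(|\tilde a-a|)=|\gamma(a)-1/K|\le\theta+Z$. Hence
$$\mathbb E\max_{g\in\mathcal N}|\bar g_S-\nu(g)|\le2K(\theta+\mathbb EZ)\le4\alpha.\tag{8}$$

**Step 3: replacing the points.** List $S$ in uniformly random order as $x_1,\dots,x_b$. Given everything so far, draw $x'_1,\dots,x'_b$ i.i.d. from $\nu$. Let $g_t$ and $\tilde g_t$ be the functions of Step 1 for $T=(x_{<t},x'_{>t})$. Let $\hat g_t$ be the first element of $\mathcal N$ within $e^{-k}$ of $\tilde g_t$. By the chain rule and telescoping,
$$H(Y_S\mid W)-H(Y_{x'}\mid W)=\log C\,\sum_{t=1}^b\big(g_t(x_t)-g_t(x'_t)\big).\tag{9}$$
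We bound the absolute value of the expectation of this sum in three parts.

*Replacing $g_t$ by $\tilde g_t$ costs at most $4\alpha b$.* This follows from (6), because the laws of $x_t$ and $x'_t$ are at most $K\gamma$.

*Replacing $\tilde g_t$ by $\hat g_t$ costs at most $2\alpha b$.* The function $u_t=|\tilde g_t-\hat g_t|$ is determined by $(x_{<t},x'_{>t})$. It lies in $[0,1]$ and has $\gamma(u_t)\le e^{-k}$, so $\gamma(e^{ku_t})\le1+e^k\gamma(u_t)\le2$. By (F1), every probability measure $P$ satisfies
$$P(u_t)\le\big(\mathrm{KL}(P\|\gamma)+\log2\big)/k.\tag{10}$$
Taking $P=\nu$ gives $\mathbb Eu_t(x'_t)\le\kappa/k\le\alpha$.

Let $P_t$ be the law of $x_t$ given $(\nu,x_{<t})$. Conditioning also on $x'_{>t}$ does not change it. By (F3), the density of $(x_1,\dots,x_b)$ given $\nu=\nu_0$ is at most $e^{\kappa b}/\mathbb P(\nu=\nu_0)$. The chain rule for relative entropy gives
$$\sum_t\mathbb E\,\mathrm{KL}(P_t\|\gamma)\le\kappa b+\log|\mathcal F|\le(\kappa+1)b.$$
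With (10), this gives $\sum_t\mathbb Eu_t(x_t)\le3\kappa b/k\le\alpha b$.

*The remaining sum contributes at most $5\alpha b$.* We have $\mathbb E\hat g_t(x'_t)=\mathbb E\,\nu(\hat g_t)$. Given $S$, $\nu$, $x_{<t}$ and $x'$, the point $x_t$ is uniform among the remaining points of $S$. Thus
$$\mathbb E\hat g_t(x_t)=\mathbb E\,\frac1{b-t+1}\sum_{i\ge t}\hat g_t(x_i).$$
Given $S$, the points $x_t,\dots,x_b$ are a uniform sample without replacement. Applying (F2) to all of $\mathcal N$, and then (8), gives
$$\big|\mathbb E\hat g_t(x_t)-\mathbb E\hat g_t(x'_t)\big|\le\sqrt{\frac M{2(b-t+1)}}+4\alpha .$$
The square roots sum to at most $\sqrt{2Mb}\le\alpha b$.

The expectation of (9) is therefore at most $11\alpha b\log C=\beta b$ in absolute value. The construction of $\nu$ did not involve $W$. ∎

## E Proof for Theorems 1 and 2

Put $\beta=\varepsilon/10$ and $N=\lceil(1+\varepsilon)b\rceil$. Take $B_1$ from Lemma 2. Take $\delta$ and $B$ from Lemma 4, applied with accuracy $\beta/B_1$. By enlarging $B$, we may assume that $b$ exceeds any constant depending on $\varepsilon,C,\ell$.

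**A finite prior, without initial examples.** Let $S$ be any selection from the pool. Lemmas 2 and 4 give
$$\mathbb E\,r(\nu^b+\gamma^{\lfloor\beta b\rfloor})\le\mathbb E\Psi(\nu^b)+\beta\le\mathbb E\Psi(S)+2\beta\le\mathbb E\,r(S)+3\beta .$$
Fix a value of $\nu$ for which the left side is at most its average. Put $\bar\nu=(\nu+\beta\gamma)/(1+\beta)\le K\gamma$.

Among $N$ draws from this mixture, the expected numbers from $\nu$ and from $\gamma$ are at least $(1+4\beta)b$ and $(1+4\beta)\beta b$. By Chebyshev's inequality, the actual numbers are at least $b$ and $\beta b$ with probability at least $1-\beta$. Since $r$ is monotone and lies in $[0,1]$,
$$\mathbb E\,r(\bar\nu^N)\le\mathbb E\,r(S)+4\beta.\tag{11}$$

**Initial examples.** Fix a prior on a finite set $\mathcal H_0\subset\mathcal H$, and condition on the initial examples. The posterior $\pi$ is again a prior on $\mathcal H_0$. The pool and the selection of $\mathsf A$ are conditionally independent of $\eta$. So the conditional risk of $\mathsf A$ is at least $\mathbb E\,r_\pi(S)$, and (11) applies to $\pi$.

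The quantity $\mathbb E\,r_\pi(\nu^N)$ is 1-Lipschitz in $\pi$ for total variation, uniformly in $\nu$. Hence a fixed finite list of distributions contains a $\beta$-optimal $\nu$ for every $\pi$. Choosing the best one in the list and predicting by Bayes' rule defines a pointwise learner. Its prior-averaged risk exceeds that of $\mathsf A$ by at most $5\beta$.

**Removing the prior.** We use the classical separation argument for complete classes. The vectors
$$\big(R(\mathsf P,\eta)-R(\mathsf A,\eta)\big)_{\eta\in\mathcal H_0}$$
form a convex set, since pointwise learners can be mixed. Suppose this set missed the open set $\{v:\max_\eta v_\eta<6\beta\}$. A separating hyperplane would then give a prior under which every pointwise learner has average excess at least $6\beta$. This contradicts the previous paragraph. So one learner $\mathsf P$ has excess below $6\beta$ on all of $\mathcal H_0$.

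Choose $\mathcal H_0$ to be a net of $\mathcal H$ of radius $\beta/(m+n+KN+1)$ for the distance $\int\|\eta-\eta'\|_1d\gamma$. Couple the initial labels, the pool labels, the labels drawn under $\nu$, and the test label. This shows that replacing $\eta$ by its net point changes each learner's risk by at most $\beta$. The excess on $\mathcal H$ is thus at most $8\beta\le\varepsilon$, which proves Theorem 2.

**Lipschitz targets.** In the latent space, $\mathcal H_\lambda$ is totally bounded by the Arzelà–Ascoli theorem on a large ball. By Lemma 1, Theorem 2 applies with $\sigma=\min\{1/2,\ \delta/(2C\lambda\sqrt\kappa)\}$. For this choice, $\kappa\sigma^{-2}\log(1/\sigma)=O(\kappa^2\log(e\kappa))$. This proves Theorem 1 when $G$ is the identity.

For general $G$, view $\mathsf A$ as a latent learner that first applies $G$, and take the resulting latent learner $\mathsf P$. When it requests $\nu\le K\gamma$, request the image of $\nu$ under $G$, which is at most $K\mu$. For each received $x$, draw $z$ from $\nu(\cdot\mid G=x)$. For the test point, draw $z$ from $\gamma(\cdot\mid G=x)$. Labels depend only on $x$, so this simulates $\mathsf P$ exactly. ∎

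## F Proof for Proposition 1

The densities $0\le p\le K$ with $\mu(p)=1$ form a weak-\* compact set. The map $p\mapsto\int r(x_1,\dots,x_N)\prod_ip(x_i)\,d\mu^{\otimes N}$ is continuous on it, as one sees by approximating $r$ in $L^1$ by sums of product functions. So a minimizer $\nu$ exists.

The derivative of the objective at $\nu$ toward a feasible $\nu'$ is $-N\int s_\nu\,d(\nu'-\nu)$, and it is nonnegative. Hence $\nu$ maximizes $\nu'(s_\nu)$ over $\nu'\le K\mu$. The Neyman–Pearson lemma gives the threshold form. ∎

## G Proof for Theorem 3

Work in the latent space, and list the selected points in random order as $x_1,\dots,x_b$. Talagrand (1996) proved that any law $P$ can be coupled with a standard Gaussian law $\Gamma$ at expected squared distance at most $2\,\mathrm{KL}(P\|\Gamma)$. By (F3), there are therefore i.i.d. Gaussians $x'_1,\dots,x'_b$ with
$$\sum_i\mathbb E\|x_i-x_i'\|_2^2\le2\kappa b.$$
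Take this coupling independent of $\eta$.

Given $\eta$ and the points, couple the labels $y_i,y'_i$ maximally, independently over $i$. By the assumption on the prior, the probabilities $p_i=\mathbb P(y_i\ne y'_i)$ have average at most $\theta$. Let $E_i=y_i$ if the labels differ, and $E_i=0$ otherwise. The function $p\log(eC/p)$ is concave and increasing on $[0,1]$, so
$$H(E)\le\sum_ip_i\log(eC/p_i)\le b\,\theta\log(eC/\theta).$$

Draw fresh labeled examples $(X_j,Y_j)$ with $X_j\sim\gamma$. Let $D_j$ consist of $x,x',y'$ and the first $j$ of these examples. By the chain rule, some $j<t$ has
$$I(E;Y_{j+1}\mid D_j,X_{j+1})\le H(E)/t.$$
By Pinsker's inequality and the Lipschitz property of $\phi$, revealing $E$ in addition to $D_j$ lowers the Bayes risk by at most $\sqrt{H(E)/(2t)}$.

The Bayes risk given $D_j$ is $\mathbb E\,r(\mu^{b+j})$, since $x$ is independent of $(\eta,y')$ given $x'$. The pair $(D_j,E)$ determines $(x,y)$, so its Bayes risk is at most $\mathbb E\,r(S)\le\mathbb E_\eta R(\mathsf A,\eta)$. Finally, $\mathbb E\,r(\mu^{b+t})\le\mathbb E\,r(\mu^{b+j})$. ∎

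## H Proof for Theorem 4

**The prior.** Put
$$L=\sqrt{\log b},\quad K=\lceil e^{5L}\rceil,\quad n=Kb,\quad M=\lceil n\log b\rceil,\quad p=\lfloor c_1b\rfloor,$$
where $c_1$ is a small absolute constant. Write $x=(u,v)\in\mathbb R^M\times\mathbb R^p$. Call $\arg\max_ju_j$ the *cell* of $x$. Let $g_j(u)$ be $u_j-\max_{i\ne j}u_i$, clipped to $[0,1]$. It vanishes outside cell $j$.

Draw independent uniform signs $\xi_1,\dots,\xi_M$ and a uniform unit vector $w\in\mathbb R^p$. Put $s_w(v)=\sin\langle w,v\rangle$. Labels are $\pm1$, with conditional mean
$$f(x)=\frac{1+s_w(v)}4\sum_j\xi_jg_j(u)+\zeta\,s_w(v),$$
where $\zeta\in(0,1/4]$ will depend only on $\Lambda$. Then $|f|\le3/4$. Almost everywhere, $|\nabla_uf|\le\sqrt2/2$ and $|\nabla_vf|\le1/2$. So the target lies in $\mathcal H_1$.

The gap between the two largest of $M$ standard Gaussians tends to zero in probability. Hence $\mathbb E\sum_jg_j(u)=o(1)$. If a learner's prediction at $x$ has mean $\psi(x)\in[-1,1]$ given its data, its average error is therefore
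$$\tfrac12-\tfrac\zeta2\,\mathbb EF_\psi(w)+o(1),\qquad F_\psi(w)=\int\psi(x)\,s_w(v)\,d\gamma(x).\tag{12}$$

**The batch learner.** Call $\{g_j=1\}$ the $j$th *plateau*, and let $\rho$ be the total mass of the plateaus. Choose $t$ with $\mathbb P(u_1>t)=1/M$, so that $0\le t\le\sqrt{2\log M}$. Since $\mathbb E[u_1\mid u_1>t]\le t+1$, Jensen's inequality gives
$$\frac{\mathbb P(u_1>t+1)}{\mathbb P(u_1>t)}=\mathbb E\big[e^{-u_1-1/2}\mid u_1>t\big]\ge e^{-t-3/2}.$$
As $\log M=(1+o(1))\log b$, for large $b$ we get
$$\rho\ge M\,\mathbb P(u_1>t+1)\,(1-1/M)^{M-1}\ge e^{-t-5/2}\ge e^{-2L}.$$

Each plateau holds $n\rho/M=o(1)$ pool points on average. It holds at least two with probability at least $(n\rho/M)^2/4$. The expected number of such plateaus is thus at least $be^L/(8\log b)$, which is much larger than $b$. These occupancy events are negatively correlated. By Chebyshev's inequality, at least $b$ of them occur with probability $1-o(1)$.

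Looking only at $u$, the learner selects $\lfloor b/2\rfloor$ pairs from distinct plateaus, and ignores any spare label. Given $w$, the data $(v,v',y,y')$ of different pairs are independent. Averaging over the shared sign gives
$$\mathbb E[yy'\mid v,v',w]=\tfrac1{16}(1+s_w(v))(1+s_w(v'))+\zeta^2s_w(v)s_w(v').$$
Since $\mathbb Es_w(v')=0$ and $\mathbb E[v\,s_w(v)]=e^{-1/2}w$, we obtain $\mathbb E[yy'v\mid w]=w/(16\sqrt e)$.

Let $\hat w$ be the average of $16\sqrt e\,yy'v$ over the pairs. Then $\mathbb E\|\hat w-w\|_2^2\le256e\,p/\lfloor b/2\rfloor$, which is at most $1/100$ for small $c_1$. Predict with mean $\psi=s_{\hat w}$. Since $\mathbb Es_w^2=(1-e^{-2})/2$,
$$\mathbb EF_\psi(w)\ge\frac{1-e^{-2}}2-\frac1{10}-o(1)\ge0.3\tag{13}$$
for large $b$.

**Pointwise learners.** Condition on the chosen $\nu\le K\gamma$, and let $N\le\Lambda b$ be the number of labels. Each cell has $\nu$-mass at most $K/M$. A given sample therefore shares its cell with another with probability at most $NK/M=o(1)$. The labels of all such samples have entropy $o(b)$ given the inputs.

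Given $w$ and the inputs, the remaining labels are independent with means $\zeta s_w(v)$. Each has relative entropy at most $\zeta^2$ from a fair sign. Hence
$$I(w;\text{data})\le\Lambda b\,\zeta^2+o(b).$$

For fixed $\psi$, the function $F_\psi$ is odd and 1-Lipschitz. Concentration on the sphere gives $\mathbb E_we^{sF_\psi(w)}\le e^{c_2s^2/p}$ for all $s$, with $c_2$ absolute. Apply (F1) to the posterior of $w$ and optimize over $s$, as in Russo and Zou (2016):
$$\mathbb EF_\psi(w)\le2\sqrt{c_2\,I(w;\text{data})/p}\le2\zeta\sqrt{c_2\Lambda/c_1}+o(1).$$
Choose $\zeta$ so that the first term is at most $0.1$. By (12) and (13), the two risks differ by at least $\zeta/10-o(1)$. The theorem follows with $\varepsilon_0=\zeta/20$. ∎
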